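# Q-LEARNING IN INFINITE STATE SPACES: STABLE EXPLORATION WITHOUT HITTING-TIME BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-learning on a countable state space converges when its exploration satisfies the Robbins–Monro condition. The difficulty is to meet this condition along one trajectory of an unknown system. A recent scheme switches among candidate policies and assumes that one of them empties the system in linear time with exponential tails. We remove this assumption. Given a countable list of policies that put positive probability on every action, our algorithm satisfies the Robbins–Monro condition whenever some unknown member of the list would satisfy it alone. That member may be null recurrent. If some member is positive recurrent, the algorithm switches finitely often and ends with a positive recurrent policy. We also show that no strategy can dispense with the list, drop positivity, or rely on recurrence alone. With $K$ candidates, the worst-case time to return to the initial state is a tower of exponentials whose height is of order $K$.

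## 1 INTRODUCTION

Q-learning [16] estimates optimal values from observed transitions and rewards. On a finite state space it converges under the Robbins–Monro condition [15], which persistent random exploration ensures in communicating models [11]. On an infinite state space, random exploration can send the process to infinity, as $\varepsilon$-greedy Q-learning does in some queueing systems [2].

Work on infinite state spaces usually gives the agent outside help: a simulator in [13], a known stabilizing policy in [7], and both in [8]. The instability test of [9] uses restarts. Searching a family of controllers for a stabilizing one is a classical idea for linear systems [10; 5]. Extensions to nonlinear systems [6] and to general environments [12] assume quantitative bounds on recovery from past mistakes.

The closest work is [1]. It proves that the Robbins–Monro condition implies convergence of Q-learning on countable state spaces, and proposes a switching scheme to enforce that condition. Its concluding result [1, Theorem 4.1 and Corollary 4.1] assumes that:

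- some candidate lies in a class $\Theta(c)$, meaning that it reaches a ground state from $x$ in time $c|x|$, up to an exponential tail;
- such a candidate is selected at deterministically bounded intervals;
- action probabilities are uniformly bounded below.

The authors ask whether $\Theta(c)$ can be relaxed, whether policies can be selected at random, and whether stability can be detected online. We answer all three questions.

*(i)* We give an algorithm that satisfies the Robbins–Monro condition as soon as one candidate does (Theorem 4.1(a)). Q-learning therefore converges under the same hypothesis that would be needed if the agent were told which candidate to run (Corollary 4.1).

*(ii)* The same algorithm rejects policies finitely often if and only if some candidate is positive recurrent. Its final policy is then positive recurrent, and the expected number of rejections has an explicit bound (Theorem 4.1(b),(c)).

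*(iii)* We prove impossibility results for three weakenings of the hypothesis (Theorem 5.1). We also show that the cost of our algorithm, a tower of exponentials, has the optimal order of height (Theorem 5.2).

The obstacle is that a bad policy may lead to a state from which the good one needs an arbitrarily long time to recover. We handle this by a change of measure. The good policy could itself have produced the observed history, and the unknown transition probabilities cancel in the likelihood ratio. The agent can therefore bound that ratio and use it to decide how long to wait. Testing with almost surely finitely many errors is studied in [3], and our use of truncated means follows Erickson [4].

Section 2 describes the model, Section 3 treats a fixed exploration policy, and Section 4 presents the algorithm. Section 5 contains the examples and lower bounds. Proofs are in the appendices.

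## 2 MODEL DESCRIPTION

### 2.1 MDPs

We use the setting of [1]. The state space $\mathcal X\subset\mathbb R^d$ is countably infinite and has finitely many points in each bounded set. The action set $\mathcal A$ is finite, the transition probabilities $p(y\mid x,a)$ are unknown, and the reward is $r(x,a,y)$. We write $|\cdot|$ for the $\ell^1$-norm.

A policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ on $\mathcal A$ to each state. It is *positive* if $\pi(a\mid x)>0$ for all $(x,a)$. The law of its chain started at $x$ is $\mathbb P^\pi_x$, and we omit the subscript for the initial state $x_0$.

**Assumption 2.1.** *There is $\alpha>0$ such that $|y-x|\le\alpha$ whenever $p(y\mid x,a)>0$. Positive policies have irreducible chains.*

**Assumption 2.2.** *For some $C>0$ and $\beta\ge0$, every possible transition satisfies $|r(x,a,y)|\le CW(x)$, where $W(x)=\max\{|x|,1\}^\beta$.*

A positive policy is *stable* if its chain is positive recurrent. Throughout,
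$$\tau=\inf\{n\ge1:X_n=x_0\},\qquad N(t)=\#\{0\le n<t:X_n=x_0\}.$$

### 2.2 Online Q-learning with discounted rewards

Fix $\gamma\in(0,1)$ and put $\|Q\|_W=\sup_{x,a}|Q(x,a)|/W(x)$. The optimal function $Q^*$ is the unique solution of finite norm to
$$Q^*(x,a)=\sum_y p(y\mid x,a)\Big(r(x,a,y)+\gamma\max_bQ^*(y,b)\Big).$$
An *exploration strategy* chooses $A_n$ using the observed history and private randomness. It cannot reset the state. Q-learning performs the update
$$\widehat Q_{n+1}(x,a)=(1-\alpha_n(x,a))\widehat Q_n(x,a)+\alpha_n(x,a)\Big(r(X_n,A_n,X_{n+1})+\gamma\max_b\widehat Q_n(X_{n+1},b)\Big),$$
where $\alpha_n(x,a)=\mathbb 1(X_n=x,A_n=a)/(n+1)$. The Robbins–Monro condition, called stable exploration in [1], is
$$\sum_{n\ge0}\alpha_n(x,a)=\infty\quad\text{for all }(x,a)\quad\text{a.s.}\tag{RM}$$

## 3 CONVERGENCE GUARANTEES FOR A FIXED POLICY

The first assertion below is [1, Theorem 3.1]. We include a short proof in Appendix A to keep the paper self-contained.

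**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, if $\|\widehat Q_0\|_W<\infty$ and* (RM) *holds, then $\widehat Q_n\to Q^*$ pointwise a.s. Conversely, such convergence for $r\equiv0$ and $\widehat Q_0\equiv1$ implies* (RM).

Thus a fixed policy trains Q-learning for all admissible rewards and initializations exactly when it satisfies (RM). These policies can be described through their return times.

**Definition 3.1.** *Let $m_\pi(t)=\mathbb E^\pi\min\{\tau,t\}$. The class $\mathcal R$ consists of the positive policies for which*
$$\sum_{k\ge0}\frac1{m_\pi(2^k)}=\infty .$$

**Proposition 3.2.** *Under Assumption 2.1, a positive policy satisfies* (RM) *if and only if it belongs to $\mathcal R$.*

Every stable policy belongs to $\mathcal R$, since $m_\pi$ is then bounded. So does a null recurrent positive policy with $\mathbb P^\pi(\tau>t)\asymp1/t$. By comparison, the class $\Theta(c)$ of [1] requires, for some $u>0$,
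$$\mathbb P^\pi_x\big(\tau_0>(c+\delta)|x|\big)\le e^{-u\delta|x|}\quad\text{for all }x\text{ and }\delta>0,\tag{1}$$
where $\tau_0$ is the hitting time of a ground state $0$.

## 4 ONLINE STABLE EXPLORATION

### 4.1 Checkpoints

The agent receives a finite or infinite list $\Lambda=(\pi_1,\pi_2,\dots)$ of positive policies. Starting from $t_0=0$, define
$$\begin{aligned}
q_j&=\min\{\pi_i(a\mid x):\ i\le t_j+1,\ |x-x_0|\le(t_j+1)^2,\ a\in\mathcal A\},\\
b_j&=\big\lceil(2/q_j)^{t_j+1}\big\rceil,\qquad t_{j+1}=2^{b_j^4}.
\end{aligned}\tag{2}$$
The minimum is over a finite set, so $q_j>0$. These sequences are deterministic and involve neither $p$ nor $\alpha$. We call $t_j$ the $j$-th *checkpoint*. The number $b_j$ will bound the likelihood ratio accumulated before it. Note that $b_j$ increases and that $b_j\ge2^{t_j+1}$.

### 4.2 Algorithm and conditions for convergence

> **Algorithm 1: Exploration with likelihood-based deadlines**
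>
> **Input:** the list $\Lambda$ and a distribution $\rho$ on its indices, with every $\rho_i>0$.
>
> Let $I_0,I_1,\dots$ be independent draws from $\rho$. For $j=0,1,2,\dots$:
>
> 1. *Test.* If $j\ge1$, let $t_k$ be the time of the latest installation. *Retain* the current policy if $N(n)\ge n/b_k^2$ for all $1\le n\le t_j$. Otherwise *reject* it.
> 2. *Select.* If $j=0$ or the policy was rejected, *install* the policy with index $\min\{I_j,t_j+1\}$.
> 3. *Execute.* Follow the current policy at times $t_j\le n<t_{j+1}$.

A rejected policy may be installed again. Let $L$ be the total number of installations. Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$ and $\log^*y=\min\{k\ge0:\mathrm{tow}(k)\ge y\}$. Our main result is proved in Appendix B.

**Theorem 4.1.** *Let Assumption 2.1 hold and let exploration follow Algorithm 1.*

*(a) If some member of $\Lambda$ belongs to $\mathcal R$, then* (RM) *holds.*

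*(b) If some $\pi_i$ is stable, with mean return time $m=\mathbb E^{\pi_i}\tau$, then*
$$\mathbb EL\le\frac2{\rho_i}+\log^*\max\{i,\alpha,m\},$$
*and the last installed policy is a.s. stable.*

*(c) If no member of $\Lambda$ is stable, then $L=\infty$ a.s.*

Parts (b) and (c) detect stability in the limit: the agent is not told when the last installation has occurred. Part (a) also covers the case in which every installed policy is eventually rejected. Together with Section 3, it gives the convergence guarantee.

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold, with $\|\widehat Q_0\|_W<\infty$. Suppose that some member of $\Lambda$ satisfies* (RM) *when used alone, for example because it is stable. Then Q-learning trained by Algorithm 1 satisfies $\widehat Q_n(x,a)\to Q^*(x,a)$ for all $(x,a)$ a.s.*

Candidates that are not positive, such as priority rules, can be included under a weak growth bound. For any policy $\pi$ and $k\ge1$, let
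$$\pi^{[k]}(a\mid x)=(1-\varepsilon_k(x))\pi(a\mid x)+\frac{\varepsilon_k(x)}{|\mathcal A|},\qquad\varepsilon_k(x)=e^{-k(1+|x|)}.$$

**Proposition 4.1.** *Let Assumption 2.1 hold. Suppose that, under $\pi$, the mean hitting time of some fixed state from every $x$ is at most $De^{D|x|}$, for some constant $D$. Then $\pi^{[k]}$ is stable for all large $k$.*

The agent need not know $D$, since it can list all the policies $\pi_i^{[k]}$. Condition (1) gives mean hitting times at most $c|x|+1/u$. Hence every countable list that meets $\Theta(c)$ is covered, without Assumptions I–III of [1].

**Remark 4.1.** Consider a family of positive policies with a Euclidean parameter. If its stability region has nonempty interior, any countable dense subset is a valid list. More generally, if a distribution on policies gives positive mass to $\mathcal R$, an infinite independent sample from it is a.s. a valid list.

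**Remark 4.2.** The scheme of [1] runs a candidate for at most $\lceil\kappa_M|x|\rceil$ steps in epoch $M$. As stated, [1, Theorem 4.1] needs an additional restriction on the growth of $\kappa_M$. Appendix C gives an example with linear growth in which its assumptions hold and (RM) fails. Our proofs do not use that theorem.

## 5 EXAMPLES AND LOWER BOUNDS

Our examples are two queues that fill according to the agent's actions until a hidden rule starts to drain them. Let $\mathcal A=\{1,2\}$. To a finite word $w$ of actions attach $s(w)=(s_1,s_2,s_3)$. Here $s_a$ counts the occurrences of $a$, and $s_3$ counts the nonempty prefixes of $w$ containing at least as many 2's as 1's. The vector $s(wa)$ is determined by $s=s(w)$ and $a$. We denote it by $s\cdot a$ and call $s$ a *predecessor* of it. Let $S$ be the set of all these vectors, and call $s_1+s_2$ the *level* of $s$. Take
$$\mathcal X=(S\times\{0\})\cup\big((S\setminus\{0\})\times\{1\}\big)\subset\mathbb Z^4,\qquad x_0=0,\qquad r(x,a,y)=-|x|.$$

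A function $\varphi:S\setminus\{0\}\to[0,1)$ specifies the transitions.

- From $(s,0)$, action $a$ leads to $(s\cdot a,1)$ with probability $\varphi(s\cdot a)$, and otherwise to $(s\cdot a,0)$.
- From $(s,1)$, either action leads to $(s',1)$, where $s'$ is a uniformly chosen predecessor of $s$. We read $(0,1)$ as $x_0$.

We require that every $s$ have a descendant at which $\varphi>0$, and call the result a *fill-and-drain model*. Every state then communicates with $x_0$, so Assumptions 2.1 and 2.2 hold with $\alpha=3$.

For example, if $\varphi=2/(n+2)$ on level $n$, then $\mathbb P^\pi(\tau>t)\asymp t^{-2}$. Positive policies are stable but lie in no $\Theta(c)$. If $\varphi=1/(n+1)$, they are null recurrent members of $\mathcal R$.

In the following results a strategy may know everything except $\varphi$. We write $\pi^z$ for the policy that chooses action 1 with probability $z$ in every state. Proofs are in Appendix D.

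**Theorem 5.1.** *Fix any exploration strategy and any $\varepsilon\in(0,1/2)$.*

*(a) There is a fill-and-drain model that has a stable policy with all action probabilities at least $1/4$, and in which the strategy has $\mathbb P(\tau=\infty)\ge1-\varepsilon$.*

*(b) There is a fill-and-drain model in which the strategy has $\mathbb P(\tau=\infty)\ge1/2-\varepsilon$, although both of the following hold:*

- *one of $\pi^{1/4},\pi^{3/4}$ is recurrent;*
- *under one of $\pi^0,\pi^1$, the hitting time of $x_0$ has a finite exponential moment from every state.*

By (a), the mere existence of a stable policy cannot replace the list. By (b), even with two candidates, membership in $\mathcal R$ cannot be replaced by recurrence. Nor can positivity be dropped without a further condition such as that of Proposition 4.1.

The checkpoints (2) grow very quickly. Such growth is unavoidable when only a mean return time is controlled.

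**Theorem 5.2.** *Let $K\ge2$.*

*(a) There is a list of $K$ policies, with all action probabilities at least $1/4$, that has the following property. For every strategy and every $1\le k\le K$, there is a fill-and-drain model in which some candidate has mean return time at most $80K^2$, while the strategy has*
$$\mathbb P(\tau>\mathrm{tow}(k))\ge1-k/K.$$

*(b) Under Assumption 2.1, consider any $K$ policies with action probabilities at least $q>0$, one of which has mean return time at most $m$. Algorithm 1 with uniform $\rho$ satisfies*
$$\mathbb P\Big(\tau\le\mathrm{tow}\big(12K+3\log^*\max\{K,\alpha,m\}+\log^*(8/q)\big)\Big)\ge\frac12.$$

For $q=1/4$, $\alpha=3$ and $m=80K^2$, the best worst-case median of $\tau$ is therefore a tower whose height is of order $K$.

## 6 CONCLUSION

For almost sure convergence of Q-learning, it is enough to know a countable list containing a suitable positive policy. The agent needs no Lyapunov function, reset or bound on hitting times. The guarantee is asymptotic, and the schedule (2) is not meant for numerical use. Theorem 5.2 shows that a practical worst-case guarantee requires stronger assumptions. Finding the optimal cost under intermediate assumptions, such as polynomial hitting-time bounds, is a natural next step.

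## A PROOFS OF PROPOSITIONS 3.1 AND 3.2

*Proof of Proposition 3.1.* Replace $W$ by the equivalent weight $\max\{|x|,M\}^\beta$, with $M\ge1$ so large that $g=(1+\alpha/M)^\beta$ satisfies $\gamma g<1$. Then $W(y)\le gW(x)$ along possible transitions, and the Bellman operator is a contraction. Induction gives $\|\widehat Q_n\|_W\le\max\{\|\widehat Q_0\|_W,C/(1-\gamma g)\}$. With $\Delta_n=\widehat Q_n-Q^*$, it follows that
$$\delta:=\sup_{x,a}\limsup_n|\Delta_n(x,a)|/W(x)<\infty.$$

Fix $(x,a)$ and suppress it from the notation. We have $\Delta_{n+1}=(1-\alpha_n)\Delta_n+\alpha_n(\epsilon_n+\eta_n)$, where, at visits to $(x,a)$,
$$\epsilon_n=r(x,a,X_{n+1})+\gamma\max_bQ^*(X_{n+1},b)-Q^*(x,a),\qquad|\eta_n|\le\gamma\max_b|\Delta_n(X_{n+1},b)|.$$
Set both terms to zero at other times. The $\epsilon_n$ are bounded martingale differences, so $v_n=\sum_{k\ge n}\alpha_k\epsilon_k$ exists and tends to zero a.s. Moreover,
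$$\Delta_{n+1}+v_{n+1}=(1-\alpha_n)(\Delta_n+v_n)+\alpha_n(\eta_n+v_n).$$
By (RM), and because $x$ has finitely many successors, $\limsup|\Delta_n|\le\limsup|\eta_n|\le\gamma g\delta W(x)$. Thus $\delta\le\gamma g\delta$, and $\delta=0$.

For the converse, $Q^*=0$, all iterates are positive, and $\widehat Q_{n+1}\ge(1-\alpha_n)\widehat Q_n$. If $\sum_n\alpha_n<\infty$, then $\liminf\widehat Q_n\ge\widehat Q_1\prod_{n\ge1}(1-\alpha_n)>0$. ∎

We will repeatedly convert harmonic sums to dyadic sums using
$$\frac1{n+1}\le\sum_{k\ge0:\,2^k>n}2^{-k}\le\frac2{n+1}.\tag{3}$$

*Proof of Proposition 3.2.* We use the renewal estimate of [4]. Represent the return times under $\pi$ as partial sums $S_k$ of independent copies of $\tau$, possibly infinite. Then $N(t)=\min\{k:S_k\ge t\}$. Truncating the summands at $t$ leaves this stopping time unchanged, and the stopped truncated sum is at most $2t$. Wald's identity gives $\mathbb E^\pi N(t)\le2t/m_\pi(t)$.

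If $\pi\notin\mathcal R$, then $\sum_k2^{-k}N(2^k)$ has finite mean. By (3), (RM) fails at $x_0$. The other direction is Theorem 4.1(a) with $\Lambda=(\pi)$, whose proof does not use this proposition. ∎

## B PROOF OF THEOREM 4.1

Let $\sigma_n$ be the policy in force at time $n$. Let $\mathcal F_n$ be generated by $X_0,A_0,\dots,A_{n-1},X_n$ and by the draws $I_j$ with $t_j<n$. Let $B_j$ be the event that an installation occurs at $t_j$. Then $B_j\in\mathcal F_{t_j}$, and $(I_j,I_{j+1})$ is independent of $\mathcal F_{t_j}$.

We use Lévy's conditional Borel–Cantelli lemma [14, Chapter VII, §5] in the following form. If $(\mathcal G_k)$ is a filtration and $\xi_k\in[0,1]$ is $\mathcal G_{k+1}$-measurable, then $\sum_k\xi_k$ and $\sum_k\mathbb E(\xi_k\mid\mathcal G_k)$ a.s. converge or diverge together.

### B.1 Two lemmas

**Lemma B.1.** *Suppose that $t_j+1\ge\max\{i,\alpha\}$ and $t\ge t_j$. For every nonnegative function $f$ of $(X_0,A_0,\dots,X_t)$,*
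$$\mathbb E\big[f\,\mathbb 1(\sigma_n=\pi_i\text{ for all }t_j\le n<t)\big]\le b_j\,\mathbb E^{\pi_i}f.$$

*Proof.* It suffices to treat the indicator of one possible path $(x_0,a_0,\dots,x_t)$. Bound the probability of each action before $t_j$ by one. Successive conditioning then bounds the left side by
$$\prod_{n<t}p(x_{n+1}\mid x_n,a_n)\prod_{t_j\le n<t}\pi_i(a_n\mid x_n).$$
This is the probability of the path under $\pi_i$, divided by $\prod_{n<t_j}\pi_i(a_n\mid x_n)$. For $n<t_j$ we have $|x_n-x_0|\le\alpha n\le(t_j+1)^2$. The divisor is therefore at least $q_j^{t_j}\ge1/b_j$. ∎

The second lemma passes from visits to $x_0$ to visits to a fixed pair $(x,a)$. By irreducibility, choose $y_0=x_0,a_0,\dots,y_l=x,a_l=a$ such that $\lambda=\prod_{k<l}p(y_{k+1}\mid y_k,a_k)>0$. Put $\theta(\pi)=\lambda\prod_{k\le l}\pi(a_k\mid y_k)$ and
$$V=\sum_{n\ge0}\frac{\theta(\sigma_n)\mathbb 1(X_n=x_0)}{n+1}.$$

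**Lemma B.2.** *Almost surely, $V=\infty$ implies $\sum_n\alpha_n(x,a)=\infty$.*

*Proof.* The times $n$ for which $[n,n+l]$ contains a checkpoint contribute a finite amount to $V$, because $\sum_{j\ge1}1/t_j<\infty$. At every other $n$, the policy $\sigma_n$ is $\mathcal F_n$-measurable and stays in force through time $n+l$. Hence
$$\mathbb E\big(\alpha_{n+l}(x,a)\mid\mathcal F_n\big)\ge\frac{\theta(\sigma_n)\mathbb 1(X_n=x_0)}{(l+1)(n+1)}.$$
Since $\alpha_{n+l}(x,a)$ is $\mathcal F_{n+l+1}$-measurable, we conclude by applying Lévy's lemma to each residue class modulo $l+1$. ∎

### B.2 Proof of part (a)

There are countably many pairs, so it is enough to fix one and show that $V=\infty$ a.s. We treat two complementary events.

**The event of infinitely many retentions.** Every policy used before $t_{j+1}$ has index at most $t_j+1$. For large $j$, therefore,
$$\theta(\sigma_n)\ge\lambda q_j^{l+1}\ge\lambda/b_j\quad\text{for all }n<t_{j+1}.$$
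A retention at $t_{j+1}$ implies $2^{-k}N(2^k)\ge b_j^{-2}$ for $0\le k\le b_j^4$. By (3),
$$V\ge\frac\lambda{b_j}\sum_{n<t_{j+1}}\frac{\mathbb 1(X_n=x_0)}{n+1}\ge\frac\lambda{2b_j}\sum_{k=0}^{b_j^4}\frac{N(2^k)}{2^k}\ge\frac{\lambda b_j}2.$$
As this holds for infinitely many $j$, we get $V=\infty$.

**The event that $B_j$ occurs for all large $j$.** We first derive estimates without conditioning on this event. Fix $\pi=\pi_i\in\mathcal R$, write $m(t)=m_\pi(t)$, and consider only $j\ge1$ with $t_j+1\ge\max\{i,\alpha\}$. Define
$$\Gamma_j=\{t\in(t_{j+1},t_{j+2}]:\ t\text{ is a power of }2,\ m(t)\le\sqrt t\},\qquad w_j=\sum_{t\in\Gamma_j}\frac1{m(t)}.$$
The powers of two with $m(t)>\sqrt t$ contribute a finite amount to the series in Definition 3.1. Hence $\sum_jw_j=\infty$, and so
$$\sum_j\min\{1,w_j\}=\infty.\tag{4}$$

*Step 1: recovery from the state at a checkpoint.* Let $H=\inf\{n\ge0:X_n=x_0\}$. If $\Gamma_j\neq\varnothing$, let $v=\min\Gamma_j$ and $U_j=\mathbb P^\pi_{X_{t_j}}(H>v/4)$. Otherwise let $U_j=0$. In the first case, apply Lemma B.1 with $t=t_j$, and then decompose according to the last visit to $x_0$ before $t_j$:
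$$\begin{aligned}
\mathbb EU_j&\le b_j\,\mathbb P^\pi(X_n\ne x_0\text{ for }t_j\le n\le t_j+v/4)\\
&\le b_jt_j\,\mathbb P^\pi(\tau>v/4)\le\frac{4b_jt_j\,m(v)}v\le4b_j^2\,2^{-b_j^4/2}.
\end{aligned}$$
These bounds are summable, so $U_j\to0$ a.s.

*Step 2: visits after recovery.* Let $N_\pi(t)=\#\{n<t:X_n=x_0,\ \sigma_n=\pi\}$. On $B_j\cap\{I_j=I_{j+1}=i\}$, the policy $\pi$ is in force throughout $[t_j,t_{j+2})$, whatever the outcome of the test at $t_{j+1}$. Given $\mathcal F_{t_j}$ and this event, the process on that interval is a $\pi$-chain started at $X_{t_j}$.

Fix $t\in\Gamma_j$. With probability at least $1-U_j$, this chain visits $x_0$ by time $t_j+t/4\le t/2$. Let $k=\lfloor t/(4m(t))\rfloor$. For independent return times $\tau_1,\dots,\tau_k$, Markov's inequality gives
$$\mathbb P\Big(\sum_{h\le k}\tau_h\ge t/2\Big)=\mathbb P\Big(\sum_{h\le k}\min\{\tau_h,t\}\ge t/2\Big)\le\frac{2km(t)}t\le\frac12.$$
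By the strong Markov property, the chain makes at least $k+1$ visits before time $t$ with probability at least $(1-U_j)/2$. Thus
$$\mathbb P\Big(N_\pi(t)\ge\frac t{4m(t)}\ \Big|\ \mathcal F_{t_j}\Big)\ge\frac{\rho_i^2}2(1-U_j)\mathbb 1(B_j).\tag{5}$$

*Step 3: summation over scales.* The variable
$$\xi_j=\frac1{\max\{1,w_j\}}\sum_{t\in\Gamma_j}\frac1{m(t)}\mathbb 1\Big(N_\pi(t)\ge\frac t{4m(t)}\Big)$$
lies in $[0,1]$ and is $\mathcal F_{t_{j+2}}$-measurable. By (5),
$$\mathbb E(\xi_j\mid\mathcal F_{t_j})\ge\frac{\rho_i^2}2(1-U_j)\mathbb 1(B_j)\min\{1,w_j\}.$$
On the event that $B_j$ occurs for all large $j$, these conditional means have infinite sum, by (4) and Step 1. Lévy's lemma, applied separately to even and odd $j$, gives $\sum_j\xi_j=\infty$ a.s. on that event. The sets $\Gamma_j$ are disjoint, so (3) yields
$$V\ge\frac{\theta(\pi)}2\sum_k\frac{N_\pi(2^k)}{2^k}\ge\frac{\theta(\pi)}8\sum_j\xi_j=\infty.\qquad∎$$

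### B.3 Proof of parts (b) and (c)

If a policy installed at $t_j$ is never rejected, then $N(n)\ge n/b_j^2$ for all $n$. Under a positive policy that is not stable, the frequency of visits to $x_0$ tends to zero a.s. from every initial state. There are countably many policies and checkpoints. Hence, almost surely, any policy that is never rejected is stable. This proves (c), and reduces (b) to the bound on $\mathbb EL$.

Let $\pi=\pi_i$ be stable and $j_0=\log^*\max\{i,\alpha,m\}$. Induction gives $t_j+1\ge\mathrm{tow}(j)$, so Lemma B.1 applies for $j\ge j_0$. Fix such a $j$. Let $D_j$ be the event that $B_j$ occurs, $I_j=i$, and this installation is later rejected. Let $G_n$ be the event that $n$ is the first positive integer with $N(n)<n/b_j^2$.

The events $G_n$ are disjoint, and they are empty for $n\le t_j$ because $N(n)\ge1$. On $D_j$, some $G_n$ occurs with $\pi$ in force throughout $[t_j,n)$. Lemma B.1 gives
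$$\mathbb P(D_j)\le b_j\,\mathbb P^\pi\Big(\bigcup_nG_n\Big).$$
Let $S_k$ be the time of the $k$-th return. If $N(n)=k<n/b_j^2$, then $S_k\ge n>kb_j^2$. Under $\mathbb P^\pi$, the sequence $S_k/k$ is a nonnegative backward martingale with mean $m$. Doob's inequality gives $\mathbb P^\pi(\sup_kS_k/k>b_j^2)\le m/b_j^2$. Consequently,
$$\sum_{j\ge j_0}\mathbb P(D_j)\le m\sum_{j\ge j_0}2^{-t_j-1}\le(t_{j_0}+1)2^{-t_{j_0}}\le1.$$

Let $L'=\sum_{j\ge j_0}\mathbb 1(B_j)$. At most one installation is never rejected, so
$$\rho_i\,\mathbb EL'=\sum_{j\ge j_0}\mathbb P(B_j,\ I_j=i)\le1+\sum_{j\ge j_0}\mathbb P(D_j)\le2.\tag{6}$$
Finally, $L\le j_0+L'$. ∎

## C PROOFS OF PROPOSITION 4.1 AND REMARK 4.2

*Proof of Proposition 4.1.* Let $h(x)$ be the mean hitting time under $\pi$ of the given state $o$, with $h(o)=0$. For $x\ne o$ we have $\mathbb E^\pi_xh(X_1)=h(x)-1$. Therefore
$$\mathbb E_x^{\pi^{[k]}}h(X_1)\le h(x)-1+\varepsilon_k(x)De^{D(|x|+\alpha)}\le h(x)-\tfrac12,$$
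provided that $k\ge D$ and $De^{D\alpha-k}\le1/2$. At $o$ the expectation is finite. The chain is irreducible, so Foster's criterion gives positive recurrence. ∎

*The example in Remark 4.2.* Let $\mathcal X=\{0,1,2,\dots\}$. From $0$ the chain moves to $1$. Elsewhere it moves up by one with probability $1/4$ under action 1 and $3/4$ under action 2, and otherwise down by one. The policies choosing action 1 with probabilities $0.9$ and $0.1$ move up with probabilities $0.3$ and $0.7$. Under the first, the hitting time of $0$ from $x$ is a sum of $x$ i.i.d. variables with an exponential moment, so (1) holds for some $c$.

Run Algorithm 1 of [1], alternating these two policies, with $\mathcal E=\{0\}$ and $\kappa_M=M+2$. Assumptions I–III of that paper hold. Whatever the past, an epoch $M$ of the second policy avoids $0$ with probability at least $4/7$, and it then lasts at least $M+2$ steps. By the strong law for bounded martingale differences, the starting times of the epochs satisfy $\liminf T_M/M^2>0$ a.s. Each epoch contains at most one visit to $0$. Hence
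$$\sum_n\alpha_n(0,a)\le\sum_M\frac1{T_M+1}<\infty\quad\text{a.s.}\qquad∎$$

## D PROOFS OF THEOREMS 5.1 AND 5.2

Let $\zeta$ be the level at which draining first starts. From $x_0$ we have $\tau=2\zeta$. Given a strategy, let $\nu$ be the law of its action sequence when it is shown a trajectory on which draining never starts. This law does not depend on $\varphi$. Writing $s(n)$ for the vector attached to the first $n$ actions,
$$\mathbb P(\zeta>n)=\mathbb E_\nu\prod_{k=1}^n\big(1-\varphi(s(k))\big).\tag{7}$$

For $1\le i\le K$, let $z_{K,i}=1/4+(i-1)/(2K)$, and let $J_{K,i}$ be the open interval with centre $z_{K,i}$ and radius $1/(4K)$. For fixed $K$ these intervals are disjoint. In each construction below, $\varphi$ is zero wherever it is not specified.

*Proof of Theorem 5.1(a).* Put $K_k=2^k\lceil1/\varepsilon\rceil$, $n_0=1$ and $n_k=(8K_k)^3n_{k-1}$. For each $k\ge1$, choose $i_k$ such that
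$$\nu\big(s_1(n_k)/n_k\in J_{K_k,i_k}\big)\le1/K_k.$$
Set $\varphi(s)=1-\exp(-2^k)$ if $s$ has level $n_k$ and $s_1/n_k\in J_{K_k,i_k}$. Every vector has such a descendant for large $k$. By (7), the strategy has $\mathbb P(\tau<\infty)\le\sum_k1/K_k\le\varepsilon$.

Let $\pi$ choose action 1 with probability $z_{K_k,i_k}$ on the levels in $[n_{k-1},n_k)$, and with probability $1/2$ on level zero. For its action sequence, the mean of $s_1(n_k)/n_k$ is within $n_{k-1}/n_k\le1/(8K_k)$ of $z_{K_k,i_k}$. Hoeffding's inequality and (7) give
$$\mathbb P^\pi(\zeta>n_k)\le2\exp\big(-2n_k/(8K_k)^2\big)+\exp(-2^k)\le3\exp(-2^k).$$
Since $\log n_k=O(k^2)$, we obtain $\mathbb E^\pi\zeta\le n_1+3\sum_{k\ge1}n_{k+1}\exp(-2^k)<\infty$. Thus $\pi$ is stable. ∎

*Proof of Theorem 5.1(b).* Put $y_1(s)=s_3$ and $y_2(s)=s_1+s_2-s_3$. Along an action sequence both are nondecreasing, and their sum at time $n$ is $n$. So for some $a\in\{1,2\}$, the event $F=\{y_a(s(n))\to\infty\}$ has $\nu(F)\ge1/2$. Choose $1\le n_1<n_2<\cdots$ such that
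$$\nu\big(F\cap\{y_a(s(n_k))\le k\}\big)\le\varepsilon2^{-k}.$$
Set $\varphi(s)=1-\exp(-n_{k+1})$ if $s$ has level $n_k$ and $y_a(s)\le k$. By (7), the strategy has $\mathbb P(\tau=\infty)\ge1/2-\varepsilon$.

From any $s$, repeating action $a$ keeps $y_a$ bounded. Hence $s$ has a descendant with $\varphi>0$. It also follows that, under this deterministic policy started at $(s,0)$, we have $\mathbb P(\zeta>n_k)\le\exp(-n_{k+1})$ for all large $k$. Thus $\mathbb E\exp(\zeta/2)<\infty$, and the hitting time of $x_0$ is at most $2\zeta$. From a draining state the hitting time is deterministic.

Finally, choose action $a$ with probability $3/4$ at each step. By the strong law, $y_a(s(n))$ is a.s. bounded. Infinitely many factors in (7) are then at most $e^{-1}$, so this policy is recurrent. ∎

*Proof of Theorem 5.2(a).* Take $\pi_i=\pi^{z_{K,i}}$ for $1\le i\le K$. For $l\ge1$, put $u_l=\mathrm{tow}(l)$ and $n_l=16K^2u_l$. In model $i$, set $\varphi(s)=1-\exp(-2u_l)$ if $s$ has level $n_l$ and $s_1/n_l\in J_{K,i}$. Every vector has such a descendant.

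Hoeffding's inequality and (7) give $\mathbb P^{\pi_i}(\zeta>n_l)\le3\exp(-2u_l)$ in model $i$. Since $u_{l+1}=2^{u_l}$ and $2/e^2<1/3$,
$$\mathbb E^{\pi_i}\tau\le2n_1+6\sum_{l\ge1}n_{l+1}e^{-2u_l}\le32K^2\Big(2+3\sum_{u\ge2}3^{-u}\Big)=80K^2.$$

For any action sequence, at most $k$ indices $i$ satisfy $s_1(n_l)/n_l\in J_{K,i}$ for some $l\le k$. Hence there is an $i$ for which this event has $\nu$-probability at most $k/K$. In model $i$, (7) gives $\mathbb P(\zeta>n_k)\ge1-k/K$, and $n_k\ge\mathrm{tow}(k)$. ∎

*Proof of Theorem 5.2(b).* Let $j_0=\log^*\max\{K,\alpha,m\}$ and $j=j_0+4K$. By (6), the expected number of installations at or after $t_{j_0}$ is at most $2K$. If $\tau\ge t_j$, then $N(t_j)=1$. Since $t_{k+1}>b_k^2$ for every $k$, all tests up to $t_j$ then fail, which gives at least $4K+1$ such installations. Markov's inequality yields $\mathbb P(\tau\ge t_j)\le1/2$.

It remains to bound $t_j$. If $v\ge\max\{t_k+1,8/q\}$, then $b_k\le v^v$. As $v\ge8$,
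$$t_{k+1}+1\le2^{v^{4v}}+1\le2^{2^{2^v}}.$$
Induction gives $t_j+1\le\mathrm{tow}(3j+\log^*(8/q))$, which is the stated bound. ∎
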